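\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}_c}
\allowdisplaybreaks

\title{A Short Proof of a Corrected Stability Theorem for Online Regulation to Constrained Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the exponential stability theorem of Chen, Cothren, Cort\'es, and Dall'Anese for a stable plant controlled by a safe gradient flow. Two examples show that the theorem is false as printed. We give a short, self-contained proof of a corrected version, under the original assumptions and with the original formulas for the gain range, rate, and overshoot. There are two corrections. The initial condition must satisfy one more inequality, and, if the Jacobian of the steady-state controller is not symmetric, two constants defined by its eigenvalues are taken from a Lyapunov inequality instead. If the Jacobian is symmetric and the steady state depends on the input, we also prove the printed estimate on the whole printed set of initial conditions, for all sufficiently small gains.
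\end{abstract}

\section{Introduction}

This paper concerns a feedback controller that drives a stable plant to a steady state solving a constrained, possibly nonconvex, optimization problem. The controller is due to Chen, Cothren, Cort\'es, and Dall'Anese~\cite{chen}. Their main result~\cite[Thm.~3.5]{chen} gives an explicit gain range, an exponential estimate, and a region of attraction. Our aim is a simpler proof that retains these constants. The printed statement turns out to be false, so no proof of it at full strength exists. We show where it fails and prove it after correction.

\emph{Literature review}. The closest work is~\cite{chen} itself, and we know of no other proof of its estimate. Its argument uses a converse Lyapunov lemma, Nagumo's theorem, a sensitivity theorem for parametric programs~\cite{liu}, and the linearization of the safe gradient flow~\cite{allibhoy}. It then proves an invariance lemma for the plant state and optimizes the weight of a composite Lyapunov function. Related controllers have since been analyzed for static plants~\cite{colot}, and with transient state constraints~\cite{delim}, where the conclusion is asymptotic stability. The approach of~\cite{cothren} gives explicit bounds, but requires a contracting plant and a contracting reduced model.

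Our proof also uses composite Lyapunov functions. This method, and the idea that different weights certify different regions, go back to Saberi and Khalil~\cite{saberi}; see also~\cite[Sec.~11.5]{khalil} and, for feedback optimization,~\cite{hauswirth}. The two differential inequalities from which we start are essentially those of~\cite{chen}.

\emph{Contributions}. There are two.

\noindent\emph{(a)} We prove a corrected theorem (Theorem~\ref{thm:main}), which adds an inequality on the initial condition and redefines two constants when the Jacobian is not symmetric. After rescaling, the two differential inequalities depend on a single loop gain $g$, and the main gain bound of~\cite{chen} says exactly that $g<1$. Adding them with weight $g$ confines the input, a step missing from~\cite{chen}. Adding them with weight $1$ gives a sum of squares, and hence the rate. There is no change of coordinates, determinant test, or optimization over weights, and a few lines replace the invariance lemma. No result of~\cite{chen,liu,allibhoy} is used.

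\noindent\emph{(b)} We show that the printed theorem fails for two independent reasons, one for each correction (Section~\ref{sec:examples}). For a symmetric Jacobian and a steady state that depends on the input, we show that one further bound on the gain restores it verbatim (Corollary~\ref{cor:full}).

\section{Preliminaries and Problem Formulation}

We recall the setting of~\cite{chen} and keep its numbering of the assumptions.

\emph{Notation}. Norms are Euclidean, vector inequalities are entrywise, and $\preceq$ is the semidefinite order.

\emph{Plant model}. The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u,w),
\end{equation}
where $f$ is $C^1$ and Lipschitz on a product $\X\times\U\times\mathcal W$ of open connected sets. The input ranges over a compact set $\U_c\subset\U$, and the constant disturbance lies in a compact set $\Wc\subset\mathcal W$.

\begin{assumption}[Steady state]\label{as:1}
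There is a unique $C^1$ map $h:\U\times\mathcal W\to\X$ with $f(h(u,w),u,w)=0$. It has the form $h_u(u)+h_w(w)$, with $h_w$ and $J_h:=\partial h_u/\partial u$ locally Lipschitz.\hfill$\Box$
\end{assumption}

Let $d(x)$ be the distance from $x$ to $\X_{\rm eq}:=h(\U_c\times\Wc)$, let $\Delta$ be the diameter of $\X_{\rm eq}$, and let $r$ satisfy $\{d<r\}\subseteq\X$.

\begin{assumption}[Plant stability]\label{as:2}
There are $k,\nu>0$ and $0<r_0<r/k-\Delta$ such that, for constant $(u,w)\in\U_c\times\Wc$, solutions of~\eqref{eq:plant} starting in $\X_0:=\{d<r_0\}$ obey $\|x(t)-h(u,w)\|\le ke^{-\nu t}\|x(0)-h(u,w)\|$.\hfill$\Box$
\end{assumption}

From now on $w\in\Wc$ is fixed and omitted.

\emph{Target control problem}. The desired input solves
\begin{equation}\label{eq:opt}
\min_u\ \phi(u)+\psi(h(u))\quad\text{s.t.}\quad \ell(h(u))\le0,\ \ \gamma(u)\le0 .
\end{equation}
Here $\phi,\psi,\ell$ have locally Lipschitz derivatives, $\gamma$ is $C^1$, and $\U_c=\{\gamma\le0\}$.

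\begin{assumption}[Input set]\label{as:3}
On $\U_c$, no $\gamma_i$ vanishes together with its gradient.\hfill$\Box$
\end{assumption}

\begin{assumption}[Minimizer]\label{as:4}
The point $u^*$ is a local minimizer and an isolated Karush--Kuhn--Tucker (KKT) point of~\eqref{eq:opt}. The active constraints have linearly independent gradients and positive multipliers. The functions $\phi$, $\psi\circ h$, $\ell_i\circ h$, $\gamma_i$ are $C^2$ near $u^*$ with positive semidefinite Hessians at $u^*$, and $\nabla^2\phi(u^*)\succ0$.\hfill$\Box$
\end{assumption}

We write $x^*:=h(u^*)$, $\tilde z:=(x-x^*,u-u^*)$, and
\[
a:=\|x-h(u)\|,\qquad b:=\|u-u^*\| .
\]
The values of $x,u,a,b$ at the initial time $t_0$ are $x_0,u_0,a_0,b_0$. The problem is to bound $\|\tilde z(t)\|$ under the controller below.

\section{Controller and Stability Analysis}

\subsection{The controller and the printed theorem}

With $G(x,u):=\nabla\phi(u)+J_h(u)^\top\nabla\psi(x)$ and $\beta,\eta>0$, the controller of~\cite{chen} is $\dot u=\eta F(x,u)$, where
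\begin{equation}\label{eq:qp}
\begin{aligned}
F(x,u):=\arg\min_\xi\ &\tfrac12\|\xi+G(x,u)\|^2\\
\text{s.t. }\ &\ell'(x)J_h(u)\xi\le-\beta\ell(x),\\
&\gamma'(u)\xi\le-\beta\gamma(u).
\end{aligned}
\end{equation}

\begin{assumption}[Feasibility]\label{as:5}
On $\X\times\U_c$, the program~\eqref{eq:qp} is feasible and meets the Mangasarian--Fromovitz and constant-rank constraint qualifications.\hfill$\Box$
\end{assumption}

Put $\bar F(u):=F(h(u),u)$ and $E:=\bar F'(u^*)$. The theorem of~\cite{chen} is phrased in terms of the following data. First, $d_1,\dots,d_5>0$ are constants for which a $C^1$ function $W$ satisfies, on $\X_0\times\U_c$,
\begin{equation}\label{eq:W}
\begin{gathered}
d_1a^2\le W\le d_2a^2,\qquad \partial_xW\,f\le-d_3a^2,\\
\|\partial_xW\|\le d_4a,\qquad\|\partial_uW\|\le d_5a .
\end{gathered}
\end{equation}
Next, $\ell_h$ and $\ell_u>0$ are Lipschitz constants of $h$ and $\bar F$ on $\U_c$.\footnote{Our $\ell_h,\ell_u,\ell_x$ are the $\ell_{h_u},\ell_{F_u},\ell_{F_x}$ of~\cite{chen}. There $\ell_{h_u}$ is introduced as a bound on $\|J_h\|$ and is also used as a Lipschitz constant.} Set $c:=d_4\ell_h+d_5$, $M_u:=\max_{\U_c}b$, and, for $\alpha_0>0$,
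\begin{align*}
d_0&:=\max\{d(x_0),\,2c\ell_uM_u\alpha_0/d_3\},\\
\X_1&:=\{d<\sqrt{d_2/d_1}\,(d_0+\Delta)\}.
\end{align*}
Let $\ell_x>0$ be a Lipschitz constant of $F(\cdot,u)$ on $\X_1$ for all $u\in\U_c$. It is required that
\begin{equation}\label{eq:alpha}
r_*:=\sqrt{\tfrac{d_1}{d_2}}\,r_0-\Delta>0,\quad
\alpha_0\le\frac{d_3r_*}{2(\ell_x\ell_h+d_5)\ell_uM_u}.
\end{equation}
Given positive $e_1,e_2,s,\kappa$, the gain range is
\begin{equation}\label{eq:gain}
0<\eta<\min\Big\{\frac{se_1d_3}{c\ell_x(\ell_u+se_1)},\ \frac{d_3}{2c\ell_x},\ \alpha_0\Big\}.
\end{equation}
Let $\theta:=\kappa\ell_x/(e_1c\ell_u+\kappa\ell_x)$, and let $\lambda_M$ be the least eigenvalue of the symmetric matrix $M$ with entries
\begin{gather*}
m_{11}=\tfrac{\theta}{\eta}(d_3-\eta c\ell_x),\qquad m_{22}=(1-\theta)\kappa s,\\
m_{12}=-\tfrac12\big(\theta c\ell_u+(1-\theta)\kappa\ell_x/e_1\big).
\end{gather*}
Finally, set
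\[
r_1:=\max\big\{\tfrac{\eta}{\theta d_1},\tfrac{2e_2\eta}{\kappa(1-\theta)}\big\},\quad
r_2:=\min\big\{\tfrac{\eta}{\theta d_2},\tfrac{2e_1\eta}{\kappa(1-\theta)}\big\},
\]
and $\bar r:=(1+\ell_h+\ell_h^2)\sqrt{r_1/r_2}$. The estimate at issue is
\begin{equation}\label{eq:est}
\|\tilde z(t)\|\le\bar r\,\|\tilde z(t_0)\|\,e^{-\frac12\lambda_Mr_2(t-t_0)},\qquad t\ge t_0 .
\end{equation}

The following is~\cite[Thm.~3.5]{chen}. It is refuted in Section~\ref{sec:examples}.

\begin{claim}[Printed statement]\label{claim}
Suppose Assumptions~\ref{as:1}--\ref{as:5} and~\eqref{eq:alpha} hold. Let $-e_1$ and $-e_2$ be the largest and smallest eigenvalues of $E$. Let $L,\delta>0$ satisfy $\|\bar F(u)-E(u-u^*)\|\le Lb^2$ for $b<\delta$. Take $s\in(s_{\min},1]$, where $s_{\min}:=\max\{0,1-\delta L/e_1\}$, and put $\rho:=(1-s)e_1/L$. Then, for $\kappa>0$ and $\eta$ as in~\eqref{eq:gain}, $M\succ0$ and~\eqref{eq:est} holds whenever $u_0\in\U_c$, $d(x_0)\le r_*$, and $b_0\le\rho$.\hfill$\triangle$
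\end{claim}

\subsection{Stability analysis}

In place of eigenvalues, we use any $0<e_1\le e_2$ for which some symmetric $P$ satisfies
\begin{equation}\label{eq:P}
(e_1/e_2)I\preceq P\preceq I,\qquad PE+E^\top P\preceq-2e_1I .
\end{equation}
Of $\ell_x,\ell_u,\rho$ we need only that, for $x\in\X_0\cap\X_1$ and $u\in\U_c$ with $b<\rho$,
\begin{equation}\label{eq:F}
\begin{gathered}
\|F(x,u)-\bar F(u)\|\le\ell_xa,\qquad\|\bar F(u)\|\le\ell_ub,\\
\|\bar F(u)-E(u-u^*)\|\le(1-s)e_1b .
\end{gathered}
\end{equation}
Such data always exist, by the next result. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}[Existence of the data]\label{prop:data}
Under Assumptions~\ref{as:1}--\ref{as:5}:

\noindent(i) $F$ is defined and continuous near $\X\times\U_c$;

\noindent(ii) $F$ is Lipschitz near $(x^*,u^*)$, $\bar F(u^*)=0$, and $E$ exists and has real negative eigenvalues;

\noindent(iii) \eqref{eq:P} has a solution, and for each $s\in(0,1)$ there are $\rho,\ell_x,\ell_u>0$ for which~\eqref{eq:F} holds, even for all $x\in\X_0$;

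\noindent(iv) \eqref{eq:W} has a solution.\hfill$\triangle$
\end{proposition}

\begin{theorem}[Local exponential stability]\label{thm:main}
Suppose Assumptions~\ref{as:1}--\ref{as:5} hold, and take any data satisfying~\eqref{eq:W}, \eqref{eq:alpha}, \eqref{eq:P}, and~\eqref{eq:F} with $s\in(0,1]$. Let $\kappa>0$ and let $\eta$ satisfy~\eqref{eq:gain}. Then $M\succ0$. Moreover, every closed-loop solution with $u_0\in\U_c$, $d(x_0)\le r_*$, and
\begin{equation}\label{eq:init}
b_0^2+\eta\,\frac{4d_2\ell_x^2}{se_1d_3}\,a_0^2<\lambda_{\min}(P)\,\rho^2
\end{equation}
exists for all $t\ge t_0$, keeps $u\in\U_c$ and $b<\rho$, and satisfies~\eqref{eq:est}.\hfill$\triangle$
\end{theorem}

Together, these results confirm the qualitative conclusion of~\cite{chen} for every $E$: if $r_*>0$, then $(x^*,u^*)$ is locally exponentially stable, relative to $\X\times\U_c$, for all small $\eta$.

The data of Claim~\ref{claim} satisfy~\eqref{eq:F}. If $E$ is symmetric, they also satisfy~\eqref{eq:P} with $P=I$. In that case Theorem~\ref{thm:main} is the printed statement with $b_0\le\rho$ replaced by~\eqref{eq:init}. Alternatively, one can keep the printed initial set and lower the gain.

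\begin{corollary}[The printed initial set]\label{cor:full}
In the setting of Claim~\ref{claim}, suppose $E$ is symmetric and $\ell_h>0$. There is $\bar\eta>0$, depending only on the constants in that claim, such that its conclusion holds for every $\eta<\bar\eta$ satisfying~\eqref{eq:gain}.\hfill$\triangle$
\end{corollary}

\section{Proofs}\label{sec:proofs}

Part (b) is the main argument. Part (a) consists of standard arguments, included so that no lemma has to be imported: an active-set computation in the manner of~\cite{fiacco,allibhoy}, and the converse Lyapunov construction of~\cite[Thm.~4.14]{khalil}.

\smallskip
\emph{(a) Proof of Proposition~\ref{prop:data}}. (i) The Mangasarian--Fromovitz condition gives~\eqref{eq:qp} a strictly feasible point, which remains strictly feasible for nearby $z=(x,u)$. So $F$ is defined and locally bounded near $\X\times\U_c$. If $z_j\to z$, any limit point of $F(z_j)$ is feasible at $z$ and costs no more than any strictly feasible point. Such points are dense in the feasible set, so the limit point is $F(z)$.

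(ii) Let $C(x,u)$ list the entries of $(\ell(x),\gamma(u))$ that vanish at $z^*:=(x^*,u^*)$, and let $A(x,u)$ consist of the matching rows of the constraint matrix in~\eqref{eq:qp}. These rows are independent near $z^*$. There the linear system
\begin{equation}\label{eq:kkt}
\xi+G+A^\top\lambda=0,\qquad A\xi=-\beta C
\end{equation}
has a unique solution $(\xi,\lambda)$, which is Lipschitz in $(x,u)$ and $C^1$ in $u$ along $x=h(u)$. At $z^*$ we have $\xi=0$ and $\lambda>0$, and the other constraints are slack. By continuity, $(\xi,\lambda)$ satisfies the KKT conditions of~\eqref{eq:qp} near $z^*$, so $F=\xi$ there.

Differentiating~\eqref{eq:kkt} along $x=h(u)$ at $u^*$ gives
\[
E+H+A^\top\lambda'=0,\qquad AE=-\beta A,
\]
where $H\succ0$ is the Hessian of the Lagrangian of~\eqref{eq:opt}. Let $Ey=\mu y$ for a complex unit vector $y$. If $Ay\ne0$, then $\mu=-\beta$. Otherwise $\mu=-\bar y^\top Hy<0$.

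(iii) Let $P_0\succ0$ solve $P_0E+E^\top P_0=-I$. Then~\eqref{eq:P} holds with $e_1=1/(2\lambda_{\max}(P_0))$, $e_2=1/(2\lambda_{\min}(P_0))$, and $P=2e_1P_0$. By (ii), \eqref{eq:F} holds for $b<\rho$ and $a<\epsilon$ if $\rho$ and $\epsilon$ are small. For $a\ge\epsilon$ it suffices to enlarge $\ell_x$, because $F$ is bounded on the compact set $\overline{\X_0}\times\U_c$.

(iv) Let $y(t)$ be the plant trajectory from $x$ under the constant input $u$. Choose $T$ with $k^2e^{-2\nu T}\le\frac12$, and put $W:=\int_0^T\|y(t)-h(u)\|^2dt$. If $\Lambda$ is a Lipschitz constant of $f$, then $e^{-\Lambda t}a\le\|y(t)-h(u)\|\le ka$, which gives $d_1,d_2$. By Gronwall's inequality, $\partial_xy$ and $\partial_uy$ are uniformly bounded on $[0,T]$, which gives $d_4,d_5$. Finally, $\partial_xW\,f=\|y(T)-h(u)\|^2-a^2\le-a^2/2$.\hfill$\blacksquare$

\smallskip
\emph{(b) Proof of Theorem~\ref{thm:main}}. The last constraint in~\eqref{eq:qp} gives $\frac{d}{dt}\gamma(u)\le-\eta\beta\gamma(u)$, so $u$ stays in $\U_c$. Put $V:=(u-u^*)^\top P(u-u^*)$ and $\sigma:=se_1$. As long as $x\in\X_0\cap\X_1$ and $b<\rho$, the bounds~\eqref{eq:W}, \eqref{eq:P}, and~\eqref{eq:F} give
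\begin{equation}\label{eq:raw}
\begin{aligned}
\dot V&\le2\eta\big(-e_1b^2+(1-s)e_1b^2+\ell_xab\big),\\
\dot W&\le-d_3a^2+\eta d_5\,a\,(\ell_xa+\ell_ub).
\end{aligned}
\end{equation}
Set $p:=\ell_xa$, $q:=\sigma b$, and
\[
\omega:=\frac{2\ell_x}{c\ell_u},\qquad g:=\frac{\eta c\ell_x\ell_u}{\sigma(d_3-\eta c\ell_x)} .
\]
The first bound in~\eqref{eq:gain} says that $0<g<1$, and the second that $\eta c\ell_x<d_3/2$. Since $d_5\le c$, \eqref{eq:raw} implies
\begin{equation}\label{eq:key}
\dot V\le\frac{2\eta}{\sigma}\,(pq-q^2),\qquad
\omega\dot W\le\frac{2\eta}{\sigma}\Big(pq-\frac{p^2}{g}\Big).
\end{equation}

\emph{Confinement}. Because $(1+g)pq\le p^2+q^2$, the function $V+g\omega W$ does not increase. Hence $\lambda_{\min}(P)b^2\le b_0^2+g\omega d_2a_0^2$. As $g\omega\le4\eta\ell_x^2/(\sigma d_3)$, condition~\eqref{eq:init} keeps $b$ below a constant smaller than $\rho$.

For the state, note that $\X_0\cap\X_1=\{d<\sqrt{d_2/d_1}\,R\}$ with $R:=\Delta+\min\{r_*,d_0\}\ge a_0$. By~\eqref{eq:raw},
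\[
\dot W\le-\tfrac12d_3\,a\,(a-\bar a),\qquad\bar a:=2\eta d_5\ell_uM_u/d_3,
\]
and $\bar a<R$ because $\eta<\alpha_0$. So $W$ starts at or below $d_2R^2$ and strictly decreases while it exceeds $d_2\bar a^2$. From any time after $t_0$ onward, $d(x)\le\sqrt{W/d_1}$ therefore stays below a constant smaller than $\sqrt{d_2/d_1}\,R$.\footnote{The point $x_0$ lies in $\X_0\cap\X_1$, except that it may lie on the boundary when $\Delta=0$ and $d_1=d_2$. Then $W=d_1a^2$, \eqref{eq:raw} holds at $t_0$ by continuity, and $x$ enters $\X_0\cap\X_1$ at once.}

The solution thus remains in a compact part of the region where~\eqref{eq:raw} holds. Since the vector field is continuous, the solution exists and obeys~\eqref{eq:key} for all $t\ge t_0$.

\emph{Decay}. Let $v:=V+\omega W$ and $\zeta:=(a,b)$. Adding the inequalities~\eqref{eq:key} gives
\begin{equation}\label{eq:sos}
\dot v\le-\frac{2\eta}{\sigma}\Big[(p-q)^2+\Big(\frac1g-1\Big)p^2\Big]=-2\eta\,\zeta^\top N\zeta,
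\end{equation}
where $N:=\left[\begin{smallmatrix}\ell_x^2/(\sigma g)&-\ell_x\\-\ell_x&\sigma\end{smallmatrix}\right]$. The sum of squares shows that $N\succ0$. Also $\mu_1\|\zeta\|^2\le v\le\mu_2\|\zeta\|^2$, with $\mu_1:=\min\{\omega d_1,e_1/e_2\}$ and $\mu_2:=\max\{\omega d_2,1\}$.

These are the printed constants. Indeed, for $K:=\kappa(1-\theta)/e_1$ the definition of $\theta$ reads $\theta=K\omega/2$, and substitution gives
\begin{equation}\label{eq:dict}
M=KN,\qquad r_1=\frac{2\eta}{K\mu_1},\qquad r_2=\frac{2\eta}{K\mu_2}.
\end{equation}
So $M\succ0$ and $\dot v\le-\lambda_Mr_2v$, whence
\[
\|\zeta(t)\|\le\sqrt{r_1/r_2}\,\|\zeta(t_0)\|\,e^{-\frac12\lambda_Mr_2(t-t_0)} .
\]
Finally, $a$ and $\|x-x^*\|$ differ by at most $\ell_hb$. Hence $\|\tilde z\|\le\chi\|\zeta\|$ and $\|\zeta\|\le\chi\|\tilde z\|$, where $\chi$ is the norm of $\left[\begin{smallmatrix}1&\ell_h\\0&1\end{smallmatrix}\right]$. Estimate~\eqref{eq:est} follows, because
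\begin{equation}\label{eq:chi}
\chi^2=1+\tfrac12\ell_h^2+\ell_h\sqrt{1+\ell_h^2/4}\le1+\ell_h+\ell_h^2 .
\end{equation}
\hfill$\blacksquare$

\smallskip
\emph{(c) Proof of Corollary~\ref{cor:full}}. Take $s'$ with $\max\{s_{\min},s/2\}<s'<s$, and mark the corresponding quantities by primes, so that $\rho<\rho'<\delta$. Since $a_0\le r_0$, for small $\eta$ Theorem~\ref{thm:main} applies, with $s'$ and $P=I$, to every initial condition of Claim~\ref{claim}. In particular $b<\rho'$. As $\eta\to0$ we have $\lambda_{\min}(N')\to s'e_1>\sigma/2$. So, for small $\eta$, \eqref{eq:sos} also gives
\[
b\le\sqrt v\le Be^{-\sigma\eta(t-t_0)/(2\mu_2)},\qquad B^2:=\rho^2+\omega d_2r_0^2 .
\]

Now return to $s$. Since $Lb\le(1-s)e_1+L(b-\rho)_+$, inequality~\eqref{eq:sos} holds with the extra term $2\eta L(b-\rho)_+b^2\le2\eta L(b-\rho)_+v$. Integrating, we obtain~\eqref{eq:est} with $1+\ell_h+\ell_h^2$ replaced by $\chi^2e^{LJ}$, where
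\begin{align*}
J&:=\eta\int_{t_0}^\infty(b-\rho)_+\,dt\\
&\le\int_0^\infty\min\{\rho'-\rho,\,Be^{-\sigma\tau/(2\mu_2)}\}\,d\tau .
\end{align*}
The last integral does not depend on $\eta$, and tends to $0$ as $s'\uparrow s$. Inequality~\eqref{eq:chi} is strict for $\ell_h>0$. We may therefore first fix $s'$ so that $\chi^2e^{LJ}\le1+\ell_h+\ell_h^2$, and then choose $\bar\eta$.\hfill$\blacksquare$

\section{Counterexamples to the Printed Statement}\label{sec:examples}

Both examples use the scalar plant $\dot x=-x+u_1+w$ with $\Wc=\{0\}$, together with $\psi(x)=x^2/2$, $\ell\equiv-1$, $\beta=1$, and $t_0=0$. The set $\U_c$ is a box described by affine constraints, so $F$ is the projection of $-G$ onto $\U_c-u$. Assumptions~\ref{as:1}--\ref{as:3} and~\ref{as:5} hold, and $r_0$ can be made as large as we wish by enlarging $\X$. With $W=(x-u_1)^2$ we have $d_1=d_2=1$, $d_3=d_4=d_5=2$, $\ell_h=\ell_x=1$, and $c=4$. We fix $\alpha_0=1$. The range~\eqref{eq:gain} does not depend on $r_0$ or $x_0$, and~\eqref{eq:alpha} holds for large $r_0$.

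\smallskip
\emph{Example 1 (The printed initial set is too large)}. Let $\U_c=[-1,1]$ and $\phi(u)=u^2/2-u^3$. Then $u^*=0$ satisfies Assumption~\ref{as:4}, and $E=-2$ is symmetric. Moreover,
\begin{equation}\label{eq:sat}
F(x,u)=1-u\quad\text{whenever}\quad x\le3u^2-1 .
\end{equation}
Fix any admissible $s$ and $\eta$, and put $T:=(\ln6)/\eta$. Start from $u_0=0$ and $x_0=1-2e^T$, with $r_0$ so large that $d(x_0)\le r_*$. All hypotheses of Claim~\ref{claim} then hold.

Drive the plant with $u(t)=1-e^{-\eta t}$. Since $u\le1$, we get $x(t)\le1-2e^{T-t}$. For $t\le T$ this gives $x\le-1\le3u^2-1$. For $t\ge T$ we have $u\ge5/6$, so $x\le1<3u^2-1$. By~\eqref{eq:sat}, this pair is the closed-loop solution. Thus $u(t)\to1\ne u^*$.

The proof in~\cite{chen} needs $b(t)\le\rho$ at all times but imposes it only at $t_0$. Here the plant transient pushes the input out of that ball.

\smallskip
\emph{Example 2 (Eigenvalues do not control the overshoot)}. Let $\U_c=[-1,1]\times[0,1]$, $m=300$, and
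\[
\phi(u)=\tfrac12(u_1-mu_2)^2+\tfrac12u_2^2+mu_2 .
\]
The problem is strongly convex, and $u^*=0$ satisfies Assumption~\ref{as:4}, with multiplier $m$ for the constraint $u_2\ge0$. On $\U_c$ and near the origin, $G_2=m(1-u_1)+(m^2+1)u_2\ge u_2$, so $F_2=-u_2$. Near the origin, $F_1=mu_2-u_1-x$. Therefore
\[
E=\begin{bmatrix}-2&m\\0&-1\end{bmatrix},
\]
and Claim~\ref{claim} takes $e_1=1$, $e_2=2$. The least Lipschitz constant of $\bar F$ satisfies $1\le\ell_u\le m+3$. By~\eqref{eq:dict}, $r_1/r_2=2\ell_u$, so $\bar r\le3\sqrt{606}<74$.

Fix any admissible $s<1$ and $\eta$. Start from $x_0=0$ and $u_0=(0,\epsilon)$ with $\epsilon>0$ small, so that $u_2(t)=\epsilon e^{-\eta t}$. If~\eqref{eq:est} held, then $\|\tilde z\|\le74\epsilon$ at all times. The formula for $F_1$ would apply throughout, with $|u_1+x|\le105\epsilon$. Integrating it gives
\[
u_1(1/\eta)\ge\big(300(1-e^{-1})-105\big)\epsilon>84\epsilon,
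\]
a contradiction. Since $\epsilon$ is arbitrarily small, no smaller neighborhood of the equilibrium avoids this failure.

The proof in~\cite{chen} bounds the solution of the Lyapunov equation by the eigenvalues of $E$. Those bounds are valid for symmetric $E$, but an active constraint can destroy the symmetry.

\section{Conclusions}

The stability theorem of~\cite{chen} is false as printed. It becomes true, with the same formulas for gain, rate, and overshoot, once $e_1,e_2$ satisfy~\eqref{eq:P} and the initial condition satisfies~\eqref{eq:init}. The proof rests on two weighted sums of the inequalities~\eqref{eq:key}. It uses neither Assumption~\ref{as:3} nor the constant-rank condition, and~\eqref{eq:dict} shows that the estimate does not depend on $\kappa$. We do not claim that~\eqref{eq:init} describes the largest possible region.

\end{document}
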